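# Squared Mixtures beyond Monotonic Circuits: An Exponential Hierarchy in the Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Squared negative mixture models (NMMs) can be exponentially smaller than monotonic probabilistic circuits (PCs). In this paper we show that the separation persists when the competing circuit may also subtract, provided that it does so in narrower layers. We consider decomposable circuits whose units carry positive semidefinite matrices of order at most $r$, so that $r=1$ gives monotonic PCs. For every fixed $K\ge3$, we find a squared NMM with $K$ components over $n$ Boolean variables that has size $O(n)$ for $r=K$ and requires size $2^{\Omega(n)}$ for $r=K-1$. We then prove that, for every $r$, a squared NMM with $\mathrm{poly}(n,r)$ components can require size $2^n/\mathrm{poly}(n,r)$. This is optimal up to the polynomial factor.

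## 1 INTRODUCTION

Negative mixture models combine simple distributions using weights of either sign. Squaring the combination makes it non-negative. Over Boolean variables $\mathbf X=\{X_1,\dots,X_n\}$, a squared NMM with $K$ factorized components is the unnormalized distribution

$$c^2(x)=\Big(\sum_{k=1}^K\theta_k\prod_{i=1}^n c_{k,i}(x_i)\Big)^2,\qquad \theta_k\in\mathbb R. \tag{1}$$

Loconte et al. [2023, Theorem 3.1] proved that some compact models of this form require structured-decomposable monotonic PCs of size $2^{\Omega(n)}$. The bound has since been extended to all decomposable monotonic PCs [Cavalar et al., 2025, Gonçalves and Zuidberg Dos Mártires, 2026]. In these results the mixture has $\Theta(n)$ components and its competitor cannot subtract at all.

Recent architectures lie between these extremes. They add up many squared circuits, or combine a large monotonic circuit with small squared layers [Loconte et al., 2025, Wang and Van den Broeck, 2025]. Lower bounds for monotonic PCs do not apply to them. Can a large amount of monotonic computation make up for narrow subtractive layers?

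We show that in the worst case it cannot. We measure the amount of subtraction in a circuit by its *width*, which is one for monotonic PCs (Section 2). We then prove that a $K$-component squared NMM can be exponentially hard for width $K-1$, although width $K$ always suffices (Theorem 3.1). With polynomially more components, the lower bound reaches $2^n$ up to a polynomial factor (Theorem 3.2). Neither result assumes structured-decomposability. Appendix C discusses earlier work and the origins of the tools we use.

## 2 CIRCUITS WITH NARROW SUBTRACTION

When a tensorized circuit is squared, a layer that outputs a vector $v$ is replaced by one that outputs the positive semidefinite (PSD) matrix $vv^\dagger$. This suggests the following model. It is an unnormalized version of positive unital circuits [Zuidberg Dos Martires, 2025], with a bound on the order of the matrices. A *completely positive map* is a map $A\mapsto\sum_jV_jAV_j^\dagger$, where the $V_j$ are complex, possibly rectangular, matrices.

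**Definition 2.1 (Positive circuit of width $r$).** A *positive circuit of width $r$* is an acyclic computational graph in which each unit $g$ computes a Hermitian PSD matrix $A_g$ of order at most $r$. This matrix depends on a set of variables $\mathsf{sc}(g)$, its *scope*.

- An *input* unit computes an arbitrary PSD-valued function of one variable.
- A *sum* unit computes $\sum_h\Phi_{g,h}(A_h)$ from inputs $h$ with equal scopes.
- A *product* unit computes $\Phi_g(A_h\otimes A_{h'})$ from two inputs with disjoint scopes.

All maps $\Phi$ are completely positive, and the scope of an inner unit is the union of the scopes of its inputs. Every unit has a path to the output unit, which has order one and scope $\mathbf X$. The *size* is the number of edges.

**Monotonic PCs.** At width one, every $\Phi$ multiplies by a non-negative number. We recover the smooth and decomposable monotonic PCs with univariate inputs, since making products binary at most doubles the size.

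**Squared NMMs.** Eq. (1) has a positive circuit of width $K$ and size $O(n)$. Its inputs are $v_iv_i^\top$, where $v_i=(c_{k,i}(x_i))_{k\le K}$. They are multiplied entrywise, which is allowed because $A\odot B$ is a principal submatrix of $A\otimes B$. The output applies $A\mapsto\theta^\top A\theta$.

**Deep and hybrid models.** In the same way, the squared modulus of a real or complex tensorized circuit has width $r$ if its input and sum layers have at most $r$ units. A sum of any number of such squares still has width $r$, even if they use different region graphs. Multiplying a square by a monotonic PC on the same region graph also preserves the width.

## 3 EXPONENTIAL SEPARATIONS AT EVERY WIDTH

**A sharp threshold.** Our first result shows that reducing the width from $K$ to $K-1$ can increase the size from linear to exponential.

**Theorem 3.1.** Let $n$ be sufficiently large, let $3\le K\le n^{1/5}$, and put $\delta=2^{-10^{-6}n/K^3}$. There is a squared NMM $c^2$ with $K$ positive factorized components and one negative weight that has the following property. Every positive circuit of width $K-1$ whose output $G$ satisfies
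$$\delta\, c^2(x)\le G(x)\le c^2(x)/\delta\qquad\text{for all }x\in\{0,1\}^n$$
has size greater than $1/\delta$.

The proof is in Appendix B.1. For fixed $K$ the bound is $2^{\Omega(n)}$. Restricting it to exact computation by structured circuits of width one gives the theorem of Loconte et al. [2023]. The width $K-1$ cannot be increased, by Section 2.

Informally, $c$ is an inner product in $\mathbb R^K$ across any partition of the variables. A unit of a narrower circuit contributes matrices of rank less than $K$, which must be tiny wherever $c$ is tiny. We show that such a matrix is then also negligible on almost all of a thin layer next to the zero set. Exponentially many units are needed to cover this layer.

**Nearly maximal size.** The exponent in Theorem 3.1 decreases with $K$. This loss disappears if we allow a polynomial gap between the number of components and the width.

**Theorem 3.2.** Let $n$ be sufficiently large and $1\le r\le2^n$. There is a squared NMM $c^2$ with $(nr)^{O(1)}$ positive factorized components such that every positive circuit of width $r$ with the same zero set as $c^2$ has size at least
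$$\frac{2^{n-1}}{n^{18}r^{12}}.$$

The proof, in Appendix B.2, gives $c$ a zero set that looks random on all small sets of inputs. Every non-negative function on $\{0,1\}^n$ has a monotonic PC of size $O(2^n)$, obtained from its decision tree. Thus, for any polynomial bound on the width, there are compact squared NMMs on which subtraction of that width saves only a polynomial factor over a full table.

## 4 CONCLUSIONS

The advantage of squared NMMs over monotonic PCs extends to a hierarchy. At each fixed width $r\ge2$, a shallow mixture with $r+1$ components can require exponential size, whatever the depth and the variable decomposition of the competing circuit. Our separating functions are obtained by the probabilistic method, and we have not optimized the constants. We leave open explicit constructions, approximation in total variation, and whether the exponent in Theorem 3.1 can be made independent of $K$.

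## A CIRCUITS

We identify variables with their indices. Given a partition $(I,J)$ of $[n]$, we view a function on $\{0,1\}^n$ as a matrix with rows $x_I$ and columns $x_J$. The partition is *balanced* if $n/3\le|I|\le2n/3$.

A *parse tree* of a positive circuit starts at the output and keeps one input of every sum unit it reaches and both inputs of every product unit it reaches. No unit is reached twice, because the inputs of a product have disjoint scopes. Evaluating only the retained edges gives a non-negative function, the *value* of the tree. By multilinearity, the output $G$ is the sum of the values of all parse trees. Let $G_g$ be the sum over the trees that contain $g$, so that $0\le G_g\le G$.

**Lemma A.1.** Let $g$ be a unit of a positive circuit of width $r$, and let $I=\mathsf{sc}(g)$. Then
$$G_g(x)=\operatorname{tr}\big(A_g(x_I)B_g(x_J)\big)$$
for a PSD-valued function $B_g$. In particular, $G_g$ has rank at most $r^2$ across $(I,J)$.

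*Proof.* A parse tree through $g$ consists of a parse tree rooted at $g$ and a surrounding context, and the two can be chosen independently. The values of the former add up to $A_g(x_I)$. The input units of a context depend only on $x_J$. For fixed $x_J$, a context is a linear functional of the matrix at $g$ that is non-negative on PSD matrices. It therefore has the form $A\mapsto\operatorname{tr}(AB)$ with $B$ PSD. Summing over contexts gives $B_g$. ∎

**Lemma A.2.** Suppose that a positive circuit of width $r$ and size $S$ computes $G$, and $n\ge2$. There are at most $2Sr^2$ complex functions $M_j$, each of rank at most $r$ across some balanced partition, such that
$$\max_j|M_j|^2\le G\le\sum_j|M_j|^2 .$$

*Proof.* Descend a parse tree, always moving to a child of largest scope. The first unit with at most $2n/3$ variables has at least $n/3$. Hence $G\le\sum_gG_g$, where $g$ ranges over the units with balanced scope. There are at most $S+1\le 2S$ units. Write $A_g=\sum_{i\le r}\alpha_i\alpha_i^\dagger$ and $B_g=\sum_{l\le r}\beta_l\beta_l^\dagger$ pointwise. Then
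$$G_g(x)=\sum_{i,l\le r}|\beta_l(x_J)^\dagger\alpha_i(x_I)|^2,$$
and we take the functions $\beta_l^\dagger\alpha_i$. ∎

## B PROOFS

### B.1 THE SHARP THRESHOLD

We prove Theorem 3.1 by first constructing the mixture. We then establish a property of low-rank kernels on the sphere and apply it to the functions of Lemma A.2. Probabilities over $x$ refer to the uniform distribution on $\{0,1\}^n$.

**The separating mixture.** The logarithms of the components will be subset sums that are well spread on every large set of variables.

**Lemma B.1.** Let $P\ge60$ be a prime with $P^K\le2^{n/1000}$. There are $a_1,\dots,a_n\in\{0,\dots,P-1\}^K$ such that, for all $I\subseteq[n]$ with $|I|\ge n/3$ and all $z\in\mathbb Z^K$,
$$\Pr_x\Big[\sum_{i\in I}x_ia_i=z\Big]\le2P^{-K}.$$

*Proof.* Choose the $a_i$ independently and uniformly. Given a nonzero $\xi\in\mathbb Z_P^K$, call $i$ *bad* if $\langle\xi,a_i\rangle/P$ is at distance less than $1/30$ from $\mathbb Z$. These events are independent, with probability at most $1/15+1/P\le1/12$. By Hoeffding's inequality, more than $n/6$ indices are bad with probability at most $e^{-n/72}$. Since $P^Ke^{-n/72}<1$, we can fix the $a_i$ so that this happens for no $\xi$.

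Every nontrivial Fourier coefficient of the distribution of $\sum_{i\in I}x_ia_i \bmod P$ then has modulus
$$\prod_{i\in I}\big|\cos(\pi\langle\xi,a_i\rangle/P)\big|\le\cos(\pi/30)^{n/6}\le2^{-n/1000}\le P^{-K}.$$
Fourier inversion gives the claim. ∎

Fix a prime $P$ between $2^{n/(2000K)}$ and $2^{n/(1000K)}$, and vectors $a_i$ as in Lemma B.1. Define
$$t=\delta^{43K},\qquad w(x)=\frac1{nP}\sum_{i=1}^nx_ia_i\in[0,1]^K .$$
The function $R(x)=\sum_{k<K}e^{w_k(x)-w_K(x)}$ takes values in $[2/e,eK]$. Cover this range by at most $3K/t$ intervals of length $t$. By averaging, there is $\theta\in[1/2,3K]$ for which the set
$$Y=\{x:\ t\le R(x)-\theta\le2t\}$$
has probability at least $t/(3K)$. Our mixture is
$$c(x)=\sum_{k<K}e^{w_k(x)}-\theta\,e^{w_K(x)}. \tag{2}$$
Each $e^{w_k}$ is positive and factorized. The absolute values of the $K$ terms add up to at most $11K$, and $t\le c\le6t$ on $Y$.

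**Low-rank kernels on the sphere.** Let $\mathbb S$ be the unit sphere of $\mathbb R^K$. For a subspace $W$, let $\sigma_W$ be the uniform probability measure on $\mathbb S\cap W$. For $|s|<1$, let $\pi_{W,s}$ be the following distribution on pairs $(u,v)$: draw $v$ from $\sigma_W$, then draw $u$ uniformly from $\{u\in\mathbb S:\langle u,v\rangle=s\}$. Note that $u$ need not lie in $W$. We omit the subscript $W$ when $W=\mathbb R^K$.

A *step kernel* is a function $M:\mathbb S\times\mathbb S\to\mathbb C$ that is constant on the products of cells of two finite Borel partitions of $\mathbb S$.

**Proposition B.2.** Let $K\ge3$ and $\varepsilon,\lambda\in(0,1/100]$. Let $M$ be a step kernel of rank at most $K-1$ such that $|M|\le1$ everywhere and $|M(u,v)|\le\lambda^{2K}$ whenever $u\perp v$. Then, for all $|s|\le\varepsilon^{7K}$,
$$\pi_s\{|M|\ge\lambda\}\le2\varepsilon .$$

The proof uses the next lemma, which turns nearly orthogonal pairs into orthogonal ones.

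**Lemma B.3.** Let $\dim W\ge3$, let $A,B\subseteq\mathbb S$ be Borel sets, and let $\eta\ge0$. If $\sigma_{W\cap u^\perp}(B)\le\eta$ for all $u\in A\setminus W^\perp$, then
$$\pi_{W,s}(A\times B)\le\eta+3(K|s|)^{1/3}.$$

*Proof.* Consider first two Borel subsets of the unit sphere of $\mathbb R^3$, with indicators $f$ and $g$. Let $q(s)$ be the probability that a uniformly random pair with inner product $s$ lies in their product. The Funk–Hecke formula gives
$$q(s)=\sum_{l\ge0}P_l(s)\langle f_l,g_l\rangle .$$
Here $P_l$ is the Legendre polynomial and $f_l,g_l$ are the spherical harmonic components of degree $l$. By Cauchy–Schwarz, $\sum_l|\langle f_l,g_l\rangle|\le1$.

For $l\ge1$ and $|s|<1$ we use the classical bounds
$$(1-s^2)^{1/4}|P_l(s)|\le\sqrt{2/(\pi l)},\qquad \sqrt{1-s^2}\,|P_l'(s)|\le l .$$
The first is in Szegő [1975, Theorem 7.3.3]. The second is Bernstein's inequality for polynomials bounded by one on $[-1,1]$. For $|s|\le1/2$ they give
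$$|P_l(s)-P_l(0)|\le\min(2l^{-1/2},2l|s|)\le2|s|^{1/3}.$$
Consequently,
$$|q(s)-q(0)|\le2|s|^{1/3}. \tag{3}$$
This inequality is trivial for $1/2<|s|\le1$. It also holds in every dimension above three, because the random pair can be drawn inside a uniformly random three-dimensional subspace.

Now draw $(u,v)$ from $\pi_{W,s}$. Write $u=z+\rho\hat u$ with $z\in W^\perp$ and $\hat u\in\mathbb S\cap W$, where $\rho=\sqrt{1-|z|^2}$ is almost surely positive. The distribution is invariant under the orthogonal group of $W$. Hence, given $z$, the pair $(\hat u,v)$ is uniform among the pairs of unit vectors of $W$ with inner product $s/\rho$.

Apply Eq. (3) in $W$ to the sets $\{\hat u:z+\rho\hat u\in A\}$ and $B\cap W$. The hypothesis gives $q(0)\le\eta$. Averaging over $z$ yields
$$\pi_{W,s}(A\times B)\le\eta+2|s|^{1/3}\,\mathbb E\rho^{-1/3}.$$

To bound the expectation, write $u=sv+\sqrt{1-s^2}\,y$, where $y$ is uniform on $\mathbb S\cap v^\perp$. Then $\rho^2$ is at least the squared length of the projection of $y$ on a two-dimensional subspace of $W\cap v^\perp$. This squared length equals one if $K=3$, and has the $\mathrm{Beta}(1,(K-3)/2)$ distribution otherwise. In both cases $\Pr[\rho^2\le b]\le Kb$ for all $b>0$. Integrating gives $\mathbb E\rho^{-1}\le2\sqrt K$, and Jensen's inequality completes the proof. ∎

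*Proof of Proposition B.2.* Suppose that $\pi_s\{|M|\ge\lambda\}>2\varepsilon$. Let $B_0$ be the set of $v$ for which $|M(u,v)|\ge\lambda$ with probability at least $\varepsilon$, when $u$ is uniform subject to $\langle u,v\rangle=s$. Then $\sigma(B_0)\ge\varepsilon$. Put $\tau=\lambda^{2K}$. Since $K\varepsilon^K\le1$, the error term of Lemma B.3 is at most $3\varepsilon^{2K}$.

*Step 1: lowering the dimension and the rank together.* For $k=0,\dots,K-3$, we construct a subspace $W_k$ of dimension $K-k$ and a function $M_k$ on $\mathbb S\times(\mathbb S\cap W_k)$ such that
$$\sigma_{W_k}(B_0)\ge\varepsilon^{2k+1},\qquad \operatorname{rank}M_k\le K-1-k,\qquad |M_k-M|\le(\lambda^{-2k}-1)\tau. \tag{4}$$
Each $M_k$ is constant on the same cells as $M$. Throughout this range of $k$ we have $\lambda^{-2k}\tau\le\lambda^6$.

Start with $W_0=\mathbb R^K$ and $M_0=M$. Given $k\le K-4$, let $A$ be the set of $u$ such that $|M(u,v)|\ge\lambda$ for some $v\in\mathbb S\cap W_k$. It is a union of cells. By the definition of $B_0$,
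$$\pi_{W_k,s}(A\times B_0)\ge\varepsilon^{2k+2}>\varepsilon^{2k+3}+3\varepsilon^{2K}.$$
Lemma B.3 therefore gives $u_*\in A\setminus W_k^\perp$ such that $W_{k+1}=W_k\cap u_*^\perp$ satisfies $\sigma_{W_{k+1}}(B_0)>\varepsilon^{2k+3}$.

Choose $v_*\in\mathbb S\cap W_k$ with $|M(u_*,v_*)|\ge\lambda$. Then $|M_k(u_*,v_*)|\ge\lambda/2$. Define
$$M_{k+1}(u,v)=M_k(u,v)-\frac{M_k(u,v_*)\,M_k(u_*,v)}{M_k(u_*,v_*)}.$$
This step of Gaussian elimination lowers the rank by one. For $v\in \mathbb S\cap W_{k+1}$ we have $u_*\perp v$, so $|M_k(u_*,v)|\le\lambda^{-2k}\tau$. Since $|M_k|\le2$, the subtracted term has modulus at most $(4/\lambda)\lambda^{-2k}\tau$ there. As $1+4/\lambda\le\lambda^{-2}$, Eq. (4) holds for $k+1$.

Write $W=W_{K-3}$ and $N=M_{K-3}$. Then $\dim W=3$, $\operatorname{rank}N\le2$ and $|N|\le2$. Moreover,
$$|N|\le\lambda^6\ \text{ on orthogonal pairs},\qquad \pi_{W,s}\{|N|\ge\lambda/2\}\ge\varepsilon^{2K-4}. \tag{5}$$

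*Step 2: finding a rectangle in rank two.* Among the finitely many distinct columns of $N$, choose a basis of the column space with maximal volume. By Cramer's rule, every column is a combination of the basis columns with coefficients of modulus at most one. Hence we can write
$$N(u,v)=\det(\alpha(u),\beta(v)),\qquad \alpha(u),\beta(v)\in\mathbb C^2,\quad|\alpha(u)|\le3,\quad|\beta(v)|\le2 .$$

For $\alpha\ne0$, let $\phi(\alpha)=\alpha\alpha^\dagger/(\sqrt2\,|\alpha|^2)$. These Hermitian matrices have a fixed trace, so they lie in a three-dimensional Euclidean space under the Frobenius norm. Lagrange's identity gives
$$|\det(\alpha,\beta)|=|\alpha|\,|\beta|\,\|\phi(\alpha)-\phi(\beta)\|. \tag{6}$$
Divide this space into a grid of cubes of side $\lambda/48$, and mark each cube independently with probability $1/28$. Define two sets.

- $A$ consists of the $u$ with $|\alpha(u)|\ge\lambda/4$ for which the cube containing $\phi(\alpha(u))$ is marked.
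- $B$ consists of the $v\in\mathbb S\cap W$ with $|\beta(v)|\ge\lambda/6$ for which the cube containing $\phi(\beta(v))$ and its 26 neighbors are all unmarked.

If $|N(u,v)|\ge\lambda/2$, the three factors in Eq. (6) are at least $\lambda/4$, $\lambda/6$ and $\lambda/12$, respectively. The two cubes are then neither equal nor neighbors. So $(u,v)\in A\times B$ with probability $\frac1{28}(\frac{27}{28})^{27}\ge\frac1{80}$. By Eq. (5), some marking satisfies
$$\pi_{W,s}(A\times B)\ge\varepsilon^{2K-4}/80>3\varepsilon^{2K}.$$
Lemma B.3 with $\eta=0$ shows that $A\times B$ contains an orthogonal pair. But Eq. (6) gives $|N|\ge\lambda^3/1152>\lambda^6$ throughout $A\times B$. This contradicts Eq. (5). ∎

**The lower bound for narrow circuits.** We now return to the mixture of Eq. (2).

*Proof of Theorem 3.1.* Put $L=4(22Kn)^K$. Since $K\le n^{1/5}$, we have $\log L=O(n^{1/5}\log n)$ and $\log_2(1/\delta)\ge10^{-6}n^{2/5}$. For large $n$, both $L$ and $100K^2$ are therefore at most $1/\delta$.

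Suppose that a circuit of width $K-1$ and size at most $1/\delta$ computes $G$ as in the theorem. Lemma A.2 gives at most $\delta^{-2}$ functions $M_j$. For $x\in Y$ we have $G(x)\ge\delta t^2$, so $|M_j(x)|\ge\delta^2t$ for some $j$. A single $j$ works on a subset $Y'\subseteq Y$ of probability at least $\delta^2t/(3K)\ge\delta^3t$.

Let $(I,J)$ be the balanced partition for this $j$, and put $Q=\delta^2M_j$ and $\lambda=\delta^4t$. Then $Q$ has rank at most $K-1$ across $(I,J)$, and
$$|Q|\le\delta|c|\le1\ \text{ everywhere},\qquad |Q|\ge\lambda\ \text{ on }Y'. \tag{7}$$
Our choice of parameters also gives
$$1/P\le2^{-n/(2000K)}\le\delta^{90K^2}\le\lambda^{2K}\le t. \tag{8}$$

*Step 1: assigning directions to partial assignments.* Split $w(x)$ into the sum over $I$ and the sum over $J$. Add to each an independent uniform vector from $[0,1/(nP)]^K$, and call the results $p$ and $p'$. Both lie in $[0,1]^K$, and by Lemma B.1 both have density at most $2n^K$. Set
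$$U=(e^{p_1},\dots,e^{p_{K-1}},-\theta e^{p_K}),\qquad V=(e^{p'_1},\dots,e^{p'_K}).$$
For every outcome we have $1\le|U|,|V|\le11K$ and
$$|\langle U,V\rangle-c(x)|\le11K\big(e^{2/(nP)}-1\big)\le1/P. \tag{9}$$
The Jacobians of $p\mapsto U$ and $p'\mapsto V$ have modulus at least $1/2$, so $U$ and $V$ have density at most $4n^K$. A ball of radius $11K$ has volume at most $(22K)^K$. Thus $U/|U|$ and $V/|V|$ each have density at most $L$ with respect to $\sigma$.

*Step 2: assigning partial assignments to directions.* For $y\in\{0,1\}^I$, let $D_y$ be the compact set of values that $U/|U|$ can take when $x_I=y$. Let $\omega(y)=\Pr_{x_J}[(y,x_J)\in Y']$. Label each $u\in\mathbb S$ by an assignment $y(u)$ that maximizes $\omega(y)$ subject to $u\in D_y$, breaking ties in a fixed order. If there is no such $y$, leave $u$ unlabeled; it contributes zero below. Since $\omega(x_I)\le\omega(y(U/|U|))$,
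$$\Pr[Y']\le L\Pr_{u\sim\sigma,\;x_J}\big[(y(u),x_J)\in Y'\big].$$
Repeat this on the other side, using the score $\sigma\{u:(y(u),z)\in Y'\}$ for $z\in\{0,1\}^J$. We obtain labels $z(v)$ such that the set $E=\{(u,v):(y(u),z(v))\in Y'\}$ satisfies
$$(\sigma\otimes\sigma)(E)\ge\Pr[Y']/L^2\ge\delta^5t. \tag{10}$$

*Step 3: applying Proposition B.2.* Define $M(u,v)=Q(y(u),z(v))$, with value zero if either direction is unlabeled. This is a step kernel of rank at most $K-1$, and $|M|\le1$.

Any labeled $u$ and $v$ are the directions of vectors $U$ and $V$ of norm at least one that satisfy Eq. (9) for $x=(y(u),z(v))$. If $u\perp v$, Eqs. (7)–(9) give $|M(u,v)|\le1/P\le\lambda^{2K}$. If $(u,v)\in E$, they give $|M(u,v)|\ge\lambda$ and $|\langle u,v\rangle|\le6t+1/P\le7t$.

Take $\varepsilon=\delta^6$, so that $7t\le\varepsilon^{7K}$. Proposition B.2 gives $\pi_s(E)\le2\delta^6$ for all $|s|\le7t$. Under $\sigma\otimes\sigma$, the inner product has density at most $K$, and conditioning on its value $s$ gives $\pi_s$. Hence
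$$(\sigma\otimes\sigma)(E)\le14Kt\cdot2\delta^6<\delta^5t,$$
which contradicts Eq. (10). ∎

### B.2 NEARLY MAXIMAL SIZE

The proof of Theorem 3.2 uses two published results.

**Theorem B.4 ([Guruswami et al., 2009, Theorem 3.3]).** Let $E\in\mathbb F_q[Z]$ be irreducible of degree $n$, and let $h,\ell$ be positive integers. For $f\in\mathbb F_q[Z]$ of degree less than $n$ and $a\in\mathbb F_q$, put
$$H_a(f)=\big((f^{h^j}\bmod E)(a)\big)_{0\le j<\ell}\in\mathbb F_q^\ell .$$
For every set $T$ of at most $h^\ell$ such polynomials,
$$\big|\{(a,H_a(f)):a\in\mathbb F_q,\ f\in T\}\big|\ge\big(q-(n-1)(h-1)\ell\big)|T|.$$

**Theorem B.5 ([Rónyai et al., 2001]).** Consider $N$ polynomials of degree at most $d$ in $v$ variables over a field. As the variables range over the field, the set of polynomials that vanish takes at most $\binom{Nd+v}{v}$ different values.

*Proof of Theorem 3.2.* We construct a random mixture, show that its support admits only very restricted low-rank matrices, and deduce the size bound.

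**The separating mixture.** Let $h$ be the power of two in $[n,2n)$, and put
$$m=n^6r^4,\qquad q=h^6,\qquad \ell=\lceil\log_h m^2\rceil .$$
Since $r\le2^n$, we have $\ell\le n$ for large $n$. Hence $(n-1)(h-1)\ell\le\sqrt q$.

Identify $x\in\{0,1\}^n$ with $\sum_ix_iZ^{i-1}\in\mathbb F_q[Z]$. Each map $x\mapsto H_a(x)$ is $\mathbb F_2$-linear, because $h$ and $q$ are powers of two. Call the elements of $\mathbb F_q\times\mathbb F_q^\ell$ *cells*, and say that $x$ *uses* the $q$ cells $(a,H_a(x))$. Give every cell an independent uniform sign $\chi(a,b)\in\{-1,1\}$, and define
$$c(x)=\sum_{a\in\mathbb F_q}\chi\big(a,H_a(x)\big).$$

Expand each $\chi(a,\cdot)$ in the additive characters of $\mathbb F_q^\ell$. By linearity of $H_a$, this writes $c$ as a real combination of at most $q^{\ell+1}\le(mh)^{12}$ functions of the form $\prod_{i\in I}(-1)^{x_i}$. Interpolation in $b$ expresses each of them as a combination of the positive products $\prod_{i\in I}b^{x_i}$ for $b=1,\dots,n+1$. Thus $c$ has $(nr)^{O(1)}$ positive factorized components.

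**Zeros on small sets.** We claim that every $T\subseteq\{0,1\}^n$ with $|T|\le m^2$ satisfies
$$\Pr_\chi[c\text{ has no zero in }T]\le\exp(-|T|/n^4). \tag{11}$$

By Theorem B.4, the points of $T$ use at least $(q-\sqrt q)|T|$ distinct cells. There are $q|T|$ uses in total, so at least $(q-2\sqrt q)|T|$ cells are used exactly once. Some point therefore has at least $q-2\sqrt q$ cells to itself. Place it last and repeat with the remaining points. This orders $T$ so that every point shares at most $2\sqrt q$ cells with its predecessors.

Condition on the signs of all cells used by the predecessors of $x$. Then $c(x)$ is a fixed sum of $j\le2\sqrt q$ signs plus $q-j$ independent uniform signs. As $q$ is even, the value zero has the correct parity. By Stirling's formula it has probability $\Omega(q^{-1/2})=\Omega(n^{-3})$, which is at least $n^{-4}$ for large $n$. Multiplying the conditional probabilities proves Eq. (11).

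**Low-rank matrices inside the support.** Call a set of nonzero entries of a matrix a *matching* if they lie in distinct rows and distinct columns. We show that the following property holds with probability at least $3/4$.

> (∗) Across every partition of the variables, every matrix of rank at most $r^2$ that vanishes wherever $c$ vanishes has no matching of size $m$.

A violation of (∗) gives an $m\times m$ submatrix $Q$ with rank at most $r^2$ and nonzero diagonal. Join distinct indices $i,j$ if $Q_{ij}\ne0$ or $Q_{ji}\ne0$. An independent set in this graph gives a nonsingular diagonal submatrix, so it has at most $r^2$ vertices. By Turán's theorem, the average degree is at least $m/r^2-1$. Including the diagonal, $Q$ has at least $m^2/(2r^2)$ nonzero entries, and $c$ is nonzero at all of them.

There are at most $2^{n+nm}$ choices for the partition and the ordered rows and columns. In a factorization of $Q$ with inner dimension $r^2$, the entries are $m^2$ quadratic polynomials in $2r^2m$ variables. By Theorem B.5, the support of $Q$ has at most $(2m^2+1)^{2r^2m}$ possibilities.

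For large $n$ we have $\ln(2m^2+1)\le7n$. By Eq. (11) and a union bound, (∗) fails with probability at most
$$\exp\Big(16nr^2m-\frac{m^2}{2r^2n^4}\Big)=\exp\big(r^2m\,(16n-n^2/2)\big)\le\frac14 .$$

Each $c(x)$ is a sum of $q$ independent signs, so it vanishes with probability at most $1/4$. By Markov's inequality, $c$ is nonzero on at least $2^{n-1}$ points with probability at least $1/2$. We fix signs for which both this and (∗) hold.

**The lower bound for narrow circuits.** Consider a positive circuit of width $r$ and size $S$ whose output $G$ has the same zeros as $c$. For each unit $g$, the matrix $G_g$ has rank at most $r^2$ by Lemma A.1. It vanishes wherever $c$ does, since $0\le G_g\le G$.

Let $R_g$ and $C_g$ be the rows and columns of a maximal matching of $G_g$. By (∗), each set has fewer than $m$ elements. By maximality,
$$G_g(x)>0\quad\Longrightarrow\quad x_{\mathsf{sc}(g)}\in R_g\ \text{ or }\ x_{[n]\setminus\mathsf{sc}(g)}\in C_g. \tag{12}$$
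For input units, replace $R_g$ by $\{0,1\}$. For the output unit, take $R_g=\varnothing$ and let $C_g$ contain the empty assignment. Eq. (12) remains valid.

Now let $c(x)\ne0$, and choose a parse tree with positive value at $x$. Call a unit $g$ of this tree *listed* if $x_{\mathsf{sc}(g)}\in R_g$. The leaves are listed and the root is not. Some unlisted unit $g$ therefore has only listed children in the tree. By Eq. (12), the part of $x$ outside $\mathsf{sc}(g)$ lies in $C_g$. The part inside $\mathsf{sc}(g)$ is determined by one element of $R_{g'}$ for each child $g'$.

Each edge into a sum unit thus accounts for at most $m^2$ points $x$, and each product unit for at most $m^3$. We conclude that
$$2^{n-1}\le Sm^3=S\,n^{18}r^{12}. \qquad\blacksquare$$

## C RELATED WORKS

**Squared and monotonic circuits.** The separation of Loconte et al. [2023] uses unique disjointness on expander graphs. Cavalar et al. [2025] proved a $2^{\Omega(n)}$ monotone arithmetic lower bound for the associated polynomial. Gonçalves and Zuidberg Dos Mártires [2026] used it to separate positive unital circuits from decomposable monotonic PCs. In our terminology, these are lower bounds at width one. Loconte et al. [2025] and Wang and Van den Broeck [2025] showed that sums of squares can be exponentially smaller than a single real square. Our results concern the opposite trade, in which one square is replaced by many narrower ones. Lemma A.2 adapts the balanced decomposition of Martens and Medabalimi [2014].

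**Factorizations with small PSD blocks.** For a fixed partition, circuits of bounded width lead to factorizations over products of small PSD cones. Fawzi and Parrilo [2013] proved exponential lower bounds for unique disjointness in that setting. Their function has $\Theta(n)$ components, and their exponent decays exponentially with the order of the blocks. Song and Parrilo [2023] bound the number of blocks needed to approximate a much larger PSD cone.

The closest precedents for the threshold in Theorem 3.1 are Fawzi [2019], for $K=3$, and Averkov [2019], for all $K$. They show by Ramsey arguments that the PSD cone of order $K$ has no finite lift with blocks of order $K-1$. The idea of exhausting the dimension of a block through orthogonality conditions comes from these works. Theorem 3.1 gives an exponential bound at the same threshold for a finite mixture, while allowing each block its own partition of the variables.

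**Incidences at two scales.** Hatami et al. [2022] used the fact that rectangles are insensitive to small shifts of a low-dimensional inner product to separate sign-rank from discrepancy. Lemma B.3 is a spherical form of this principle. It is also related to the high-low comparison of Cohen et al. [2023] and to the use of the spherical Radon transform by Klartag and Regev [2011]. Proposition B.2 alternates this principle with Gaussian elimination.

**Thin supports and minrank.** The last step of Appendix B.2 extends the thin-set method of Gashkov and Sergeev [2012] to matrix-valued units, with matchings in place of rectangles. Counting zero patterns is a standard way to bound the minrank of random graphs [Golovnev et al., 2018, Nelson, 2018]. Obtaining limited independence from random tables indexed by an expander is due to Siegel [2004]. The $\mathbb F_2$-linearity of the expander in Theorem B.4 was observed by Cheraghchi [2010].
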